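# Projection-Free at Every Level: Optimal Complexity of Multi-level Optimization on Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Frank-Wolfe methods solve smooth non-convex multi-level problems at the single-level rates. To do so, they evaluate each layer at points that may lie outside its domain. We determine the complexity when every layer is available only on a convex set that contains all sampled outputs of the previous layer.

For every fixed depth $K\ge2$, reaching Frank-Wolfe gap $\epsilon$ then takes $\Theta(\epsilon^{-7/2})$ oracle calls. In contrast, $O(\epsilon^{-3})$ calls suffice if $K=1$ or if projections onto the domains are allowed. The upper bound comes from a new method that uses only convex combinations of samples. The lower bound holds for all randomized algorithms, even with membership and linear minimization oracles for the domains. Linear minimizations can replace samples down to $O(\epsilon^{-3})$, but the two counts must still add up to $\Omega(\epsilon^{-7/2})$.

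Under the squared gradient mapping, the complexity is $\Theta(\epsilon^{-2})$, so variance reduction gains nothing. We also obtain tight bounds for finite sums. Finally, we show that the $\epsilon^{-3}$ rate returns exactly when the domains extend a distance $\Omega(\epsilon)$ beyond the sampled outputs.

## 1 Introduction

We consider the problem
$$
\min_{x\in\mathcal X}\;F(x)=f_K\circ\cdots\circ f_1(x),\tag{1}
$$
where $\mathcal X$ is compact and convex, and each layer $f_i=\mathbb E f_i(\cdot;\xi)$ is smooth and possibly non-convex. Such objectives occur in risk-averse optimization, policy evaluation and meta-learning.

A projection-free method accesses the layers through a stochastic first-order oracle (SFO) and the constraint through a linear minimization oracle (LMO). Its output is judged by the Frank-Wolfe gap or by the squared gradient mapping with a fixed $\beta>0$:
$$
\mathcal F(x)=\max_{x'\in\mathcal X}\langle\nabla F(x),x-x'\rangle,\qquad
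\mathcal G(x)=\beta^2\big\|x-\Pi_{\mathcal X}\big(x-\nabla F(x)/\beta\big)\big\|^2 .
$$
Under average smoothness, the PMVR method of Jiang et al. (2026a) reaches $\mathcal F\le\epsilon$ with $O(\epsilon^{-3})$ SFO calls and $\mathcal G\le\epsilon$ with $O(\epsilon^{-3/2})$. These are also the rates for one level with projections. This suggests that nesting and the absence of projections cost no additional samples.

However, $\mathcal X$ is not the only constraint in (1). The layer $f_{i+1}$ has its own domain $\mathcal Y_i$, for example a set of covariance matrices, marginals or occupancy measures. Outside this set the layer may be undefined, or it may lose its smoothness. PMVR tracks the input of $f_{i+1}$ by
$$
u_t^i=(1-\alpha)u_{t-1}^i+f_i(u_t^{i-1};\xi)-(1-\alpha)f_i(u_{t-1}^{i-1};\xi).
$$
The last coefficient is negative, so $u_t^i$ can leave $\mathcal Y_i$ even when every sample lies in it. Jiang et al. state smoothness on a bounded domain but apply it at these trackers. Their variance-reduced guarantees therefore need layers that are regular wherever the trackers land. The obvious repair is to project $u_t^i$ onto $\mathcal Y_i$, which is the kind of operation these methods are meant to avoid.

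We ask whether the single-level rates survive when a method is projection-free at every level. They do not, and we identify the rates that replace them. Below, the *cost* of an algorithm is its number of SFO calls plus its number of LMO calls on the domains $\mathcal Y_1,\dots,\mathcal Y_{K-1}$.

1. For the Frank-Wolfe gap, we give a method with $O(\epsilon^{-7/2})$ SFO calls that never leaves the domains and needs no information about them. A variant uses $O(\epsilon^{-3})$ SFO calls and $O(\epsilon^{-7/2})$ domain LMO calls (Theorem 1).
2. Every randomized algorithm has cost $\Omega(\epsilon^{-7/2})$, already for two levels (Theorem 3). Removing either the nesting or the ban on projections restores $O(\epsilon^{-3})$. Enlarging the domains restores it if and only if the enlargement is $\Omega(\epsilon)$ (Theorems 2 and 3).
3. For the gradient mapping, the optimal cost is $\Theta(\epsilon^{-2})$, which plain mini-batching attains (Theorem 4).
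4. For finite sums with $m$ components per level, the optimal costs are $\Theta(m\epsilon^{-3/2})$ and $\Theta(m\epsilon^{-1})$ in the ranges shown in Table 1 (Theorem 5).

**Table 1.** Cost for fixed $K\ge2$. The second column is from Jiang et al. (2026a). The third column comes from their moving-average method PMM and from exact gradients. Each new upper bound also uses $O(\epsilon^{-2})$ LMO calls on $\mathcal X$.

| Criterion | Layers regular everywhere | On domains, previously | On domains, this paper |
|---|---|---|---|
| $\mathcal F\le\epsilon$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-7/2})$ |
| $\mathcal G\le\epsilon$ | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| $\mathcal F\le\epsilon$, finite sum, $\epsilon^{-1}\le m\le c\epsilon^{-2}$ | $O(\sqrt m\,\epsilon^{-2})$ | $O(m\epsilon^{-2})$ | $\Theta(m\epsilon^{-3/2})$ |
| $\mathcal G\le\epsilon$, finite sum, $m\le c\epsilon^{-1}$ | $O(\sqrt m\,\epsilon^{-1})$ | $O(m\epsilon^{-1})$ | $\Theta(m\epsilon^{-1})$ |

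## 2 Related Work

We review the two relevant lines of work and identify the ideas that we borrow.

### 2.1 Stochastic Multi-Level Compositional Optimization

Wang et al. (2017) tracked inner values by moving averages and reduced the bias by sampling at extrapolated points. Yang et al. (2019) extended this approach to many levels. Wang et al. conjectured that compositions are intrinsically harder than single expectations.

For globally smooth layers, later results pointed the other way. Corrected trackers give $O(\epsilon^{-4})$ (Chen et al., 2021; Balasubramanian et al., 2022), and nested variance reduction gives $O(\epsilon^{-3})$ (Zhang and Xiao, 2021; Jiang et al., 2022). None of these trackers is a convex combination of samples. Jiang et al. (2026b) keep a linearized tracker bounded by projecting it onto a ball. Zhang and Lan (2020) prove lower bounds for convex nested problems with non-smooth outer layers. Our separation between one and two levels concerns smooth layers, and it is caused by their domains.

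### 2.2 Stochastic Projection-Free Algorithms

For one level, Yurtsever et al. (2019) combined Frank-Wolfe steps with SPIDER (Fang et al., 2018), using $O(\epsilon^{-3})$ SFO calls and $O(\epsilon^{-2})$ LMO calls. Compositional versions are due to Akhtar et al. (2021), Xiao et al. (2022), Jiang et al. (2026a), and Chayti and Fakhouri (2026).

Lower bounds on LMO calls are known for convex problems (Jaggi, 2013; Lan, 2013; Grimmer and Liu, 2026). Buzaglo and Kornowski (2026) prove an $\Omega(\epsilon^{-4})$ SFO bound for the Frank-Wolfe gap, for zero-respecting methods and without average smoothness. We know of no earlier lower bound that accounts for the domains of the layers.

Our tracker starts from the extrapolation identity of Wang et al. (2017). The same identity underlies implicit gradient transport (Arnold et al., 2019). With it, Cutkosky and Mehta (2020) obtained the exponent $7/2$ for single-level objectives with Lipschitz Hessians, and Jang and Lee (2026) treated LMO-based updates. We arrange the extrapolations along a binary counter, as in Bentley and Saxe (1980).

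Our lower bound uses a chain of hidden random directions, following Woodworth and Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). The new ingredient is that membership in a convex set forces a full batch of fresh oracle calls at every link of the chain.

## 3 Domain-preserving Methods for Non-convex Functions

This section describes the model and gives the upper bounds for the Frank-Wolfe gap.

### 3.1 Assumptions

We write $\nabla f_i$ for the transposed Jacobian. Matrix norms are operator norms unless marked otherwise.

**Assumption 1 (Domains).** The sets $\mathcal Y_0=\mathcal X,\mathcal Y_1,\dots,\mathcal Y_{K-1}$ are compact and convex, with diameter at most $D$. For $i<K$, every $f_i(\cdot;\xi)$ maps $\mathcal Y_{i-1}$ into $\mathcal Y_i$.

An instance has *margin* $\delta\ge0$ if each $\mathcal Y_i$ with $1\le i<K$ also contains the ball of radius $\delta$ around every such output. No margin is assumed unless stated.

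**Assumption 2 (Average smoothness on the domains).** For all $i$ and all $y,y'\in\mathcal Y_{i-1}$, the estimates $f_i(y;\xi)$ and $\nabla f_i(y;\xi)$ are unbiased, $\mathbb E\|\nabla f_i(y;\xi)\|^2\le L^2$, and
$$
\mathbb E\|f_i(y;\xi)-f_i(y';\xi)\|^2\le L^2\|y-y'\|^2,\qquad
\mathbb E\|\nabla f_i(y;\xi)-\nabla f_i(y';\xi)\|^2\le L^2\|y-y'\|^2 .
$$

An SFO call specifies a level $i$, a point $y$, and a sample that is either fresh and independent or previously drawn. It returns $(f_i(y;\xi),\nabla f_i(y;\xi))$ if $y\in\mathcal Y_{i-1}$, and the symbol $\bot$ otherwise. Thus it also tests membership. This oracle is at least as informative as one for layers that are set to zero off their domains.

A *domain LMO* call returns some minimizer of a given linear function over $\mathcal Y_i$, for a given $1\le i<K$. The algorithm has no other access to these sets.

Throughout, $C$, $c$ and the constants in $O$, $\Omega$, $\Theta$ depend only on $K,L,D,\beta$. Let $F_i=f_i\circ\cdots\circ f_1$, with $F_0$ the identity. Each $F_i$ is $C$-Lipschitz and $C$-smooth on $\mathcal X$. For $i<K$, we have $F_i(\mathcal X)\subseteq\mathcal Y_i$, and $f_i(y;\xi)$ has variance at most $D^2$.

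### 3.2 Results for Frank-Wolfe Gap

We maintain trackers $u_t=(u_t^0,\dots,u_t^{K-1})$ with $u_t^0=x_t$ and $u_t^i\approx F_i(x_t)$. For independent $\xi^1,\dots,\xi^K$, let
$$
g(u;\xi)=\nabla f_1(u^0;\xi^1)\cdots\nabla f_K(u^{K-1};\xi^K).
$$
The gradient estimate is never passed to a layer, so it may use negative weights. We use SPIDER with fresh samples:
$$
v_t=\begin{cases}B^{-2}\sum_{j=1}^{B^2}g(u_t;\xi_j)&\text{if }B\mid t\quad\text{(a restart)},\\[2pt]
v_{t-1}+B^{-1}\sum_{j=1}^{B}\big[g(u_t;\xi_j)-g(u_{t-1};\xi_j)\big]&\text{otherwise.}\end{cases}\tag{2}
$$

The trackers must stay in the domains. A moving average does so, but it lags behind the iterate. We remove the lag by sampling ahead of the iterate. This is feasible because $k$ Frank-Wolfe steps of size $\eta$ cover at most a fraction $k\eta$ of a segment in $\mathcal X$.

Let $q$ be a power of two. At time $t$, put $k=\gcd(t,q)$ and $\alpha_k=(k/q)^{3/2}$, and set
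$$
w_t=x_{t-k}+\frac{x_t-x_{t-k}}{\alpha_k},\qquad u_t^i=(1-\alpha_k)u_{t-k}^i+\alpha_kp_t^i.\tag{3}
$$
When $k=q$, which includes $t=0$, this means $w_t=x_t$ and $u_t^i=p_t^i$. The *probe* $p_t^i\in\mathcal Y_i$ estimates $F_i(w_t)$. Frequent probes carry little weight and may be crude.

**Algorithm 1: Domain-Preserving Multi-level method (DPM)**

1. **Input:** $x_0\in\mathcal X$ and a power of two $q$. Set $\eta=q^{-2}$, $B=q^2$ and $T=q^4$.
2. **For** $t=0,\dots,T-1$:
   - Set $k=\gcd(t,q)$, $u_t^0=x_t$ and $p_t^0=w_t$.
   - **For** $i=1,\dots,K-1$, compute $p_t^i$ as follows, and then $u_t^i$ by (3).
     - (v1) Average $f_i(p_t^{i-1};\xi)$ over $(kq)^2$ fresh samples.
     - (v2) Use the procedure around (4) below.
   - Compute $v_t$ by (2).
   - Set $z_t\in\arg\min_{z\in\mathcal X}\langle v_t,z\rangle$ and $x_{t+1}=x_t+\eta(z_t-x_t)$.
3. **Return** $x_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

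Version 2 replaces most samples by domain LMO calls. Let $h_t^i$ be the recursion (2) with $f_i(u_t^{i-1};\xi)$ in place of $g(u_t;\xi)$. With $B$ further fresh samples, form
$$
\hat p_t^i=h_t^i+\frac1B\sum_{j=1}^B\big[f_i(p_t^{i-1};\xi_j)-f_i(u_t^{i-1};\xi_j)\big].\tag{4}
$$
Then $p_t^i$ is the result of $(kq)^2$ standard Frank-Wolfe steps on $\frac12\|\cdot-\hat p_t^i\|^2$ over $\mathcal Y_i$, started from any LMO output.

**Theorem 1.** *Under Assumptions 1 and 2, with a suitable $q=\Theta(\epsilon^{-1/2})$, DPM queries each layer only inside its domain and ensures $\mathbb E\mathcal F(x_\tau)\le\epsilon$. It makes $O(\epsilon^{-2})$ LMO calls on $\mathcal X$. Moreover:*

*(i) DPM-v1 makes $O(\epsilon^{-7/2})$ SFO calls and no domain LMO calls.*

*(ii) DPM-v2 makes $O(\epsilon^{-3})$ SFO calls and $O(\epsilon^{-7/2})$ domain LMO calls.*

**Remark:** The proof gives $\mathbb E\mathcal F(x_\tau)\le Cq^{-2}$ for every $q$. No problem constant is needed to run the method.

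### 3.3 Variants with Projections or a Margin

Two relaxations of the model recover the single-level rate. The first is the standard repair by projection, which we record for comparison.

**Theorem 2.** *Under Assumptions 1 and 2, one can ensure $\mathbb E\mathcal F(x_\tau)\le\epsilon$ with $O(\epsilon^{-3})$ expected SFO calls, $O(\epsilon^{-2})$ LMO calls on $\mathcal X$, and no domain LMO calls in each of the following cases:*

*(i) $O(\epsilon^{-2})$ projections onto the domains are allowed;*

*(ii) the instance has margin $\Omega(\epsilon)$.*

**Remark:** Part (i) covers simple domains such as intervals, boxes and balls. The lower bounds below concern general convex domains in high dimension.

## 4 Lower Bounds for Non-convex Functions

We now show that these rates cannot be improved. In all lower bounds, $K\ge2$ is fixed, and $L$ and $D$ are sufficiently large constants depending only on $K$. The accuracy $\epsilon$ is sufficiently small, and the dimensions are polynomial in $1/\epsilon$. The algorithm knows $\mathcal X$, may project onto it for free, and outputs a point $\hat x\in\mathcal X$.

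### 4.1 Results for Frank-Wolfe Gap

**Theorem 3.** *Let $0\le\delta\le\epsilon$. Suppose that a randomized algorithm ensures $\mathbb E\mathcal F(\hat x)\le\epsilon$ on every instance with margin $\delta$ that satisfies Assumptions 1 and 2. Then on one such instance its expected cost is*
$$
\Omega\big(\min\{\epsilon^{-7/2},\ \epsilon^{-5/2}\delta^{-1/2}\}\big).
$$

**Remark:** (i) For $\delta\le\epsilon^2$, and in particular without a margin, the optimal cost is $\Theta(\epsilon^{-7/2})$. The exponent rises from $3$ to $7/2$ at the second level and does not grow with further levels.

(ii) A method with $O(\epsilon^{-3})$ SFO calls needs $\Omega(\epsilon^{-7/2})$ domain LMO calls, so both versions of DPM are optimal. By Theorem 2, only $O(\epsilon^{-2})$ projections would do the same work.

(iii) Cost $O(\epsilon^{-3})$ is attainable if and only if $\delta=\Omega(\epsilon)$.

(iv) The hard layers extend to globally Lipschitz and smooth functions. A method that stays in $\mathcal X$ and passes only convex combinations of sampled outputs to the next level never receives $\bot$. For such methods, the $\Omega(\epsilon^{-7/2})$ bound therefore holds under global smoothness too.

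The construction works as follows when $\delta=0$. The objective leads the algorithm through $\Theta(\epsilon^{-3/2})$ *stations*, at mutual distance $\Theta(\sqrt\epsilon)$. The outer layer reveals the next descent direction only when its input is $O(\epsilon)$-close to the true inner value near the current station.

Every point of the domain is a mixture of sampled outputs. An accurate mixture must spread its weight over $\Omega(\epsilon^{-2})$ samples. Because the inner layer also outputs $\|x\|^2$, a constant share of that weight must come from evaluations near the station. There, each sample carries its own random *key*. A point with the wrong keys lies outside the domain, and each oracle call reveals at most one key.

### 4.2 Results for Gradient Mapping

A large Frank-Wolfe gap certifies a long feasible descent segment, along which DPM looks ahead. A large gradient mapping does not. By placing the stations at the vertices of a small simplex, we prevent looking ahead altogether.

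**Theorem 4.** *Under Assumptions 1 and 2, the optimal expected cost of ensuring $\mathbb E\mathcal G(\hat x)\le\epsilon$ is $\Theta(\epsilon^{-2})$. The lower bound holds even with margin $\epsilon^{3/2}$. The upper bound uses no domain LMO calls and $O(\epsilon^{-2})$ LMO calls on $\mathcal X$.*

**Remark:** The upper bound is the rate of PMM-v2 (Jiang et al., 2026a), which was designed for problems without average smoothness. The new statement is that average smoothness does not improve this rate.

## 5 The Proposed Method for Finite-sum Structure

Now each level has $m$ components, and the algorithm may choose which one to query.

**Assumption 3.** At each level, $\xi$ is uniform on $[m]$. On $\mathcal Y_{i-1}$, the Jacobian of each component $f_i(\cdot;j)$ is bounded by $L$ and is $L$-Lipschitz. Also, $\frac1m\sum_j\|\nabla f_i(y;j)-\nabla f_i(y)\|_{\mathrm F}^2\le L^2$.

Independent probes are too noisy to give the optimal rate here. We instead use control variates whose negative weights are paid for in advance. Let $1/\eta\ge6$ be an integer, and let $q$ be the largest power of two with $q^2\le\min\{m,1/(6\eta)\}$. Let $\mathcal K$ be the set of powers of two below $q$. For $k\in\mathcal K$, put
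$$
W_k=q^2\eta\,(k/q)^{7/4},\qquad m_k=\lceil m(k/q)^{3/2}\rceil,\qquad W_0=1-\sum_{k\in\mathcal K}W_k .
$$

An epoch begins at each multiple $t_0$ of $q$. We set $\bar x=x_{t_0}$ and query all components of each level $i<K$ at $\bar y^{i-1}=F_{i-1}(\bar x)$. For each $k\in\mathcal K$, we select $m_k$ distinct components whose average $f_{i,k}$ satisfies
$$
\Delta_{i,k}^2:=\|(f_{i,k}-f_i)(\bar y^{i-1})\|^2+\|(\nabla f_{i,k}-\nabla f_i)(\bar y^{i-1})\|_{\mathrm F}^2\le\frac{2(D^2+L^2)}{m_k}.\tag{5}
$$
By Markov's inequality, a random subset works with probability at least $1/2$. Checking (5) needs no new oracle calls. We then define
$$
f_{i,0}=\frac1{W_0}\Big(f_i-\sum_{k\in\mathcal K}W_kf_{i,k}\Big),\qquad
F_{i,k}=f_{i,k}\circ\cdots\circ f_{1,k},\qquad
u_{t_0}^i=\sum_{k\in\mathcal K\cup\{0\}}W_kF_{i,k}(\bar x).
$$
At the other times $t$ of the epoch, with $k=\gcd(t,q)$, we define $w_t$ and then $u_t^i$ by
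$$
\begin{aligned}
x_t-\bar x&=(1-\eta)^k(x_{t-k}-\bar x)+W_k(w_t-\bar x),\\
u_t^i-u_{t_0}^i&=(1-\eta)^k(u_{t-k}^i-u_{t_0}^i)+W_k\big(F_{i,k}(w_t)-F_{i,k}(\bar x)\big).
\end{aligned}\tag{6}
$$
The subtracted term $W_kF_{i,k}(\bar x)$ is already present in $u_{t_0}^i$, so the tracker remains a convex combination. The rest of Algorithm 1 is run with $T=\eta^{-2}$, $B=\lceil\sqrt m\rceil$, and exact restarts in (2).

**Theorem 5.** *Under Assumptions 1 and 3, the following hold.*

*(i) With a suitable $\eta=\Theta(\epsilon)$, this method stays in the domains and ensures $\mathbb E\mathcal F(x_\tau)\le\epsilon$. It uses $O(\sqrt m\,\epsilon^{-2}+m\epsilon^{-3/2})$ SFO calls, $O(\epsilon^{-2})$ LMO calls on $\mathcal X$, and no domain LMO calls.*

*(ii) For $K\ge2$ and $m\le c\epsilon^{-2}$, ensuring $\mathbb E\mathcal F(\hat x)\le\epsilon$ requires expected cost $\Omega(m\epsilon^{-3/2})$.*

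*(iii) For $K\ge2$ and $m\le c\epsilon^{-1}$, the optimal expected cost of ensuring $\mathbb E\mathcal G(\hat x)\le\epsilon$ is $\Theta(m\epsilon^{-1})$.*

**Remark:** For $m\le1/\epsilon$, part (i) recovers the rate $\sqrt m\,\epsilon^{-2}$ without leaving the domains. For $1/\epsilon\le m\le c\epsilon^{-2}$, it matches part (ii). Part (iii) says that a full pass over the data at every iteration is optimal for the gradient mapping.

## 6 Conclusion

In multi-level optimization, the single-level variance-reduced rates depend on projecting the trackers or on evaluating layers beyond the sampled outputs. Without either, the optimal costs are $\Theta(\epsilon^{-7/2})$ for the Frank-Wolfe gap and $\Theta(\epsilon^{-2})$ for the gradient mapping.

Our bounds are tight in $\epsilon$, and in $m$ over the stated ranges. We have not optimized their dependence on $K$, $L$ and $D$. The exact rate for margins strictly between $\epsilon^2$ and $\epsilon$ remains open, as does the effect of a separation oracle for the domains.

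## Appendix A. Proof of Theorem 1

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. We say that level $i$ is *tracked* if, for all $t$,
$$
u_t^i\in\mathcal Y_i\quad\text{and}\quad\|u_t^i-F_i(x_t)\|_{L^2}\le C\eta .
$$
Level $0$ is always tracked. Since $\|x_t-x_{t-1}\|\le\eta D$, a tracked level satisfies $\|u_t^i-u_{t-1}^i\|_{L^2}\le C\eta$. The first two lemmas are standard.

**Lemma 1.** *Let $\psi(\cdot;\xi)$ be $g(\cdot;\xi)$, or $f_i(\cdot;\xi)$ with $i<K$, and let $\psi$ be its mean. Run (2) for $\psi$ along points $y_t$ of its domain, each chosen before its samples are drawn, with $\|y_t-y_{t-1}\|_{L^2}\le C\eta$. The estimation error $e_t$ satisfies $\mathbb E\|e_t\|^2\le C/B^2$ at restarts, and otherwise*
$$
\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+C\eta^2/B .
$$
*Hence $\|e_t\|_{L^2}\le C\eta$ if $B=1/\eta$, or if restarts are exact.*

*Proof.* The variance of $\psi(y;\xi)$ is at most $C$, and $\mathbb E\|\psi(y;\xi)-\psi(y';\xi)\|^2\le C\|y-y'\|^2$. For $g$, this follows by changing one factor at a time and using independence across levels. Between restarts, $e_t-e_{t-1}$ is an average of $B$ conditionally independent centered vectors. Each has conditional second moment at most $C\|y_t-y_{t-1}\|^2$. This gives the recursion, and a restart occurs every $B$ steps. ∎

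**Lemma 2.** *Suppose that all levels $i<K$ are tracked and $T=\eta^{-2}$. If $B=1/\eta$ or restarts are exact, then $\mathbb E\mathcal F(x_\tau)\le C\eta$.*

*Proof.* The mean $g$ is $C$-Lipschitz, and $g(F_0(x),\dots,F_{K-1}(x))=\nabla F(x)$. Lemma 1 therefore gives $\|v_t-\nabla F(x_t)\|_{L^2}\le C\eta$. By smoothness and the choice of $z_t$,
$$
F(x_{t+1})\le F(x_t)-\eta\mathcal F(x_t)+\eta D\|v_t-\nabla F(x_t)\|+C\eta^2 .
$$
Sum over $t$, take expectations, and use $F(x_0)-F(x_T)\le C$. This yields $\mathbb E\mathcal F(x_\tau)\le C/(\eta T)+C\eta$. ∎

**Lemma 3.** *In Algorithm 1, $w_t\in\mathcal X$ and $\|w_t-x_t\|\le D/\sqrt{kq}$. Level $i$ is tracked if, for all $t$ and with $k=\gcd(t,q)$,*
$$
p_t^i\in\mathcal Y_i\quad\text{and}\quad\|p_t^i-F_i(w_t)\|_{L^2}\le\frac{C}{kq}.\tag{7}
$$

*Proof.* At times with $k=q$, all claims are immediate. Let $k<q$. Unrolling $k$ Frank-Wolfe steps gives
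$$
x_t=(1-\lambda)x_{t-k}+\lambda\bar z,\qquad\bar z\in\mathcal X,\qquad\lambda=1-(1-\eta)^k\le k\eta.\tag{8}
$$
Since $k\eta\le\alpha_k$, the point $w_t$ lies on the segment from $x_{t-k}$ to $\bar z$. Moreover,
$$
\|w_t-x_t\|\le\|w_t-x_{t-k}\|\le k\eta D/\alpha_k=D/\sqrt{kq}.
$$
Convexity and induction on $t$ give $u_t^i\in\mathcal Y_i$.

We have $x_t=(1-\alpha_k)x_{t-k}+\alpha_kw_t$. In the expansion of $F_i$ at $x_t$, the linear terms therefore cancel:
$$
\|(1-\alpha_k)F_i(x_{t-k})+\alpha_kF_i(w_t)-F_i(x_t)\|\le C\alpha_k\|w_t-x_{t-k}\|^2\le\frac{C\alpha_k}{kq}.
$$
Let $E_t=\|u_t^i-F_i(x_t)\|_{L^2}$. By (3) and (7),
$$
E_t\le E_{t-k}+\frac{C\alpha_k}{kq}=E_{t-k}+C\eta\sqrt{k/q}.
$$
Now $\gcd(t-k,q)\ge2k$. Iterating thus uses each power of two at most once before reaching a multiple of $q$, where the error is at most $C\eta$. The geometric sum gives $E_t\le C\eta$. ∎

**Proof of part (i).** Each probe is an average of points of $\mathcal Y_i$, and
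$$
\|p_t^i-F_i(w_t)\|_{L^2}\le\frac D{kq}+L\|p_t^{i-1}-F_{i-1}(w_t)\|_{L^2}.
$$
So (7) holds at every level. Lemmas 2 and 3 give $\mathbb E\mathcal F(x_\tau)\le Cq^{-2}$.

At most $T/k$ iterations have $\gcd(t,q)=k$. The probes therefore take at most $K\sum_k(T/k)(kq)^2\le2Kq^7$ SFO calls. The gradient estimator takes $O(TB)=O(q^6)$ calls, and there are $q^4$ LMO calls on $\mathcal X$.

**Proof of part (ii).** We use Theorem 1 of Jaggi (2013): for a convex $H$-smooth function on a compact convex set of diameter $D$, $N\ge1$ Frank-Wolfe steps give objective error at most $2HD^2/(N+2)$.

We prove (7) by induction on $i$. It is trivial for $i=0$. If it holds at level $i-1$, then that level is tracked, and
$$
\|p_t^{i-1}-u_t^{i-1}\|_{L^2}\le\frac C{kq}+\frac{C}{\sqrt{kq}}+C\eta\le\frac C{\sqrt{kq}} .
$$
Lemma 1 gives $\|h_t^i-f_i(u_t^{i-1})\|_{L^2}\le C\eta$. Using (4), $B=q^2$ and $k\le q$, we obtain
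$$
\|\hat p_t^i-F_i(w_t)\|_{L^2}\le C\eta+\frac{C}{q\sqrt{kq}}+\frac C{kq}\le\frac C{kq}.
$$
Since $F_i(w_t)\in\mathcal Y_i$, the Frank-Wolfe bound gives
$$
\|p_t^i-\hat p_t^i\|^2\le\|F_i(w_t)-\hat p_t^i\|^2+4D^2/(kq)^2 .
$$
This proves (7) at level $i$, and the guarantee follows as before. There are $O(TB)=O(q^6)$ SFO calls. The sum in part (i) now counts $O(q^7)$ domain LMO calls. ∎

## Appendix B. Proof of Theorem 2

We use Algorithm 1 with different trackers, built from the estimators $h_t^i$ of Section 3.2. By Lemma 2, it suffices to show that level $i$ is tracked whenever level $i-1$ is.

**Part (i).** Set $u_t^i=\Pi_{\mathcal Y_i}(h_t^i)$. Since $F_i(x_t)\in\mathcal Y_i$, we have $\|u_t^i-F_i(x_t)\|\le\|h_t^i-F_i(x_t)\|$. Lemma 1 bounds the right side by $C\eta$ in $L^2$. Take $\eta=\Theta(\epsilon)$.

**Part (ii).** Take $\eta=\Theta(\epsilon)$ small enough that also $\eta\le\delta/(2D)$. Test $h_t^i$ with one SFO call at level $i+1$. If the answer is $\bot$, *reset* $h_t^i$ to an average of $B^2$ fresh values $f_i(u_t^{i-1};\xi)$. Then put $u_t^i=h_t^i\in\mathcal Y_i$.

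Let $e_t=h_t^i-f_i(u_t^{i-1})$. By convexity, $\mathcal Y_i$ contains the ball of radius $\delta$ around $f_i(u_t^{i-1})$. A reset thus replaces a squared error above $\delta^2$ by one with conditional mean at most $D^2\eta^2\le\delta^2/4$. Between scheduled restarts, the recursion of Lemma 1 becomes
$$
\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+C\eta^3-\tfrac34\delta^2\Pr(\text{reset at time }t).
$$
Summing within a period of length $B=1/\eta$ shows that level $i$ is tracked. It also shows that the expected number of resets per period is at most $C\eta^2/\delta^2\le C$. The expected number of SFO calls is therefore $O(TB)=O(\eta^{-3})$. ∎

## Appendix C. Proof of Theorem 3

We construct one family of instances for all the lower bounds. Its parameters satisfy
$$
0<\gamma\le r\le\frac1{20},\qquad1\le m\le\gamma^{-2},\qquad0\le\delta\le\min\Big\{\frac\gamma4,\frac{r^2}{8\sqrt m}\Big\}.\tag{9}
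$$
Put $\rho=\sqrt{r\gamma}$ and $n=\lfloor1/(100\rho^2)\rfloor$. Then $\gamma\le\rho\le r$ and $n\ge1/(200r\gamma)$. Fix a $C^\infty$ function $\phi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\phi'<0$ on $(0,1)$.

**Secrets.** For $\ell\in[n]$ and $j\in[m]$, draw *directions* $s_\ell$ and *keys* $s_{\ell,j}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. We call these unit vectors the secrets. The algorithm knows everything else. The dimension $d$ is chosen in Lemma 6.

**Decision set.** Write $x=(a,\mathbf b)$, with $a\in\mathbb R^n$ and $\mathbf b=(\mathbf b^1,\dots,\mathbf b^n)\in(\mathbb R^d)^n$. Set $b_\ell=\langle s_\ell,\mathbf b^\ell\rangle$. The *stations* are $o_\ell=10r\,\mathbf e_\ell\in\mathbb R^n$, where $\mathbf e_\ell$ is a standard basis vector.

Let $\mathcal X=\mathcal A\times\{\|\mathbf b\|\le1\}$, with two choices of $\mathcal A$:

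- In the *ball case*, $\mathcal A$ is the unit ball, and we also require $r\ge\sqrt\gamma$.
- In the *simplex case*, $\mathcal A=\operatorname{conv}\{0,o_1,\dots,o_n\}$.

**Inner layer.** Let $\chi_\ell(a)=\phi\big(\|a-o_\ell\|^2/(16r^2)-1\big)$. This function equals $1$ within distance $4r$ of $o_\ell$ and vanishes beyond distance $4\sqrt2r$. For $j$ uniform on $[m]$, define
$$
f_1(x;j)=\big(x,\ \|x\|^2,\ \mathbf e_j,\ \kappa(x;j)\big).
$$
Here $\mathbf e_j\in\mathbb R^m$, and $\kappa(x;j)$ consists of $nm$ blocks in $\mathbb R^d$. Its block $(\ell,j')$ is $r^2\chi_\ell(a)s_{\ell,j}$ if $j'=j$, and zero otherwise. The domain is
$$
\mathcal Y_1=\operatorname{conv}\{f_1(x;j):x\in\mathcal X,\ j\in[m]\}+\{y:\|y\|\le\delta\}.
$$
All points of $\mathcal X$ and $\mathcal Y_1$ have norm at most $3$.

**Outer layer.** Write its input as $y=(x,\nu,w,\kappa)$, and let $\theta(y)=(\nu-\|x\|^2,\ w-\mathbf 1/m)$. Define
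$$
\Psi_\ell=\phi\Big(\sum_{\ell'<\ell}\phi\big(\tfrac{b_{\ell'}}\rho-3\big)\Big)\,\phi\big(\tfrac{b_\ell}\rho-2\big),\qquad
V_\ell(y)=\Psi_\ell\;\phi\Big(\frac{\|a-o_\ell\|^2}{r^2}\Big)\,\phi\Big(\frac{\|\theta(y)\|^2}{\gamma^2}\Big).
$$
Let $\omega(0)=0$ and $\omega'(b)=-\Lambda\,[\min\{|b|-\gamma,\ 5\rho-b\}]_+$, where the absolute constant $\Lambda\ge1$ is fixed below. The outer layer is deterministic:
$$
f_2(y)=\gamma\sqrt{r^2+\Big\|a-\sum_\ell\Psi_\ell\,o_\ell\Big\|^2}\;+\;\sum_\ell\omega(b_\ell)\;-\;\gamma^2\sum_\ell V_\ell(y)\,\phi\Big(\frac12-\frac{b_\ell}{6\gamma}\Big).\tag{10}
$$
The first term pulls $a$ to the current station. There, the third term pushes $b_\ell$ out of the flat region of $\omega$. The second term then raises $b_\ell$ to $5\rho$, which activates the next station.

Since $\theta(f_1(x))=0$, the objective $F$ is (10) with $\theta=0$.

**Lemma 4.** *The instance has margin $\delta$ and satisfies Assumptions 1–3 with absolute constants. The partial derivative in any $b_\ell$ of the first and third terms of (10) together has magnitude at most $C_0\rho$, where $C_0$ is absolute and independent of $\Lambda$.*

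*Proof.* We bound derivatives on the ball of radius $4$.

The functions $r^2\chi_\ell$ have disjoint supports, gradients of norm $O(r)$, and Hessians of norm $O(1)$. So each $f_1(\cdot;j)$ has bounded first and second derivatives. Only the Jacobian of $\kappa$ depends on $j$. It has rank at most one, which gives the Frobenius bound.

If $\Psi_\ell>0$, then $b_\ell<3\rho$ and $b_{\ell'}>3\rho$ for all $\ell'<\ell$. Hence at most one $\Psi_\ell$ is positive at any point. The others vanish together with their derivatives.

Let $\Sigma$ be the inner sum in $\Psi_\ell$. Since $\phi\ge0$, we have $\phi'^2\le2\|\phi''\|_\infty\phi$. Thus $\|\nabla\Sigma\|\le C/\rho$ wherever $\Sigma\le1$. The Hessian of $\Sigma$ in $(b_1,\dots,b_n)$ is diagonal, with norm at most $C/\rho^2$. It follows that $\|\nabla\Psi_\ell\|\le C/\rho$ and $\|\nabla^2\Psi_\ell\|\le C/\rho^2$.

The map $\sum_\ell\Psi_\ell o_\ell$ therefore has first and second derivatives bounded by $Cr/\rho$ and $Cr/\rho^2$. The function $\sqrt{r^2+\|\cdot\|^2}$ is $1$-Lipschitz and $(1/r)$-smooth. So the first term of (10) has gradient norm at most $C\gamma r/\rho=C\rho$ and Hessian norm at most $C\gamma r/\rho^2=C$.

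In the third term, only one summand is active. Its factors lie in $[0,1]$ and have first and second derivatives bounded by $C/\gamma$ and $C/\gamma^2$. This term thus has gradient norm at most $C\gamma\le C\rho$ and Hessian norm at most $C$.

Finally, $\omega'$ is $\Lambda$-Lipschitz and $\omega'(0)=0$, which controls the second term. ∎

We fix $\Lambda=C_0+1$. Both layers are bounded on the ball of radius $4$. Multiplying them by a smooth cutoff between radii $3$ and $4$ gives the global extensions mentioned after Theorem 3.

For $K>2$, let $C_1$ be an absolute bound on $|f_2|$ over that ball. Append scalar identity layers, with $\mathcal Y_i=[-C_1-i,\,C_1+i]$ for $2\le i<K$. Their oracles do not depend on the secrets, so it suffices to treat $K=2$.

**Lemma 5.** *Let $x\in\mathcal X$ have $b_n<4\rho$. Then some $x'\in\mathcal X\setminus\{x\}$ satisfies*
$$
\langle\nabla F(x),x-x'\rangle\ge c\gamma\|x-x'\|.
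$$
*In the ball case, also $\mathcal F(x)\ge c\gamma$.*

*Proof.* Let $\ell$ be the first index with $b_\ell<4\rho$. We claim that one of the following holds:

- (a) $\partial F/\partial b_\ell\le-c\gamma$;
- (b) $\nabla_aF$ is a positive multiple of $a-o_\ell$, and $\|\nabla_aF\|\ge\gamma/\sqrt5$.

If $b_\ell\ge2\rho$, then $\omega'(b_\ell)\le-\Lambda\rho$. Lemma 4 gives $\partial F/\partial b_\ell\le-\rho\le-\gamma$, so (a) holds.

If $b_\ell<2\rho$, then $\Psi_\ell=1$ and all other $\Psi_{\ell'}$ are zero. These are extreme values, so all their gradients vanish. Therefore
$$
\frac{\partial F}{\partial b_\ell}=\omega'(b_\ell)+\frac\gamma6\,\phi\Big(\frac{\|a-o_\ell\|^2}{r^2}\Big)\,\phi'\Big(\frac12-\frac{b_\ell}{6\gamma}\Big),
$$
and both summands are non-positive. If $|b_\ell|\ge2\gamma$, the first is at most $-\gamma$. If $|b_\ell|<2\gamma$ and $\|a-o_\ell\|\le r/2$, the second is at most $-c\gamma$. In the remaining case, $\|a-o_\ell\|>r/2$. Since $\phi'\le0$, we have $\nabla_aF=\mu(a-o_\ell)$ with $\mu\ge\gamma/\sqrt{r^2+\|a-o_\ell\|^2}$. This gives (b) and proves the claim.

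Suppose (a) holds. Whenever $|b_{\ell'}|\ge5\rho$, we have $b_{\ell'}\,\partial F/\partial b_{\ell'}=b_{\ell'}\omega'(b_{\ell'})\ge0$. Applying Cauchy–Schwarz to the other coordinates gives
$$
\langle\nabla_{\mathbf b}F,\mathbf b\rangle\ge-5\rho\sqrt n\,\|\nabla_{\mathbf b}F\|\ge-\tfrac12\|\nabla_{\mathbf b}F\|.
$$
Take $x'=(a,-\nabla_{\mathbf b}F/\|\nabla_{\mathbf b}F\|)$. Then $\langle\nabla F,x-x'\rangle\ge\frac12\|\nabla_{\mathbf b}F\|\ge c\gamma$ and $\|x-x'\|\le2$. Both conclusions follow.

Suppose (b) holds. Then $x'=(o_\ell,\mathbf b)$ proves the first conclusion. In the ball case, $\|o_\ell\|\le1/2$, so we can continue in the same direction for a further distance $1/2$. Hence $\mathcal F(x)\ge\gamma/(2\sqrt5)$. ∎

**What an oracle call reveals.** We let the algorithm choose $j$ in its SFO calls, which can only help it. To each call we attach a *label*, which *opens* certain secrets. The answer will be a fixed function of the query, the label, and the secrets that this label opens.

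Let $\mathcal X_\ell$ be the set of $x\in\mathcal X$ for which $o_\ell$ is a nearest station to $a$. These non-empty compact sets cover $\mathcal X$. On $\mathcal X_\ell$, every other station is at distance at least $5\sqrt2r$. So on this set, $f_1(\cdot;j)$ and its Jacobian involve only the secret $s_{\ell,j}$.

1. A call answered by $\bot$ has label $\bot$ and opens nothing.
2. An SFO call at level 1 with arguments $(x,j)$ has label $(\ell,j)$, where $\ell$ is the first index with $x\in\mathcal X_\ell$. It opens $s_{\ell,j}$.
3. For a direction $z$, the domain LMO selects the first pair $(\ell,j)$ that minimizes $\min_{x\in\mathcal X_\ell}\langle z,f_1(x;j)\rangle$. It takes the lexicographically least minimizer $x\in\mathcal X_\ell$ and returns $f_1(x;j)-\delta z/\|z\|$, omitting the last term if $z=0$. This is an exact minimizer over $\mathcal Y_1$. The label is $(\ell,j)$, and it opens $s_{\ell,j}$.
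4. An SFO call at level 2 at a point $y\in\mathcal Y_1$ *visits* station $\ell$ if $V_\ell(y)>0$. Its label is $U=\{\ell:|b_\ell|>\gamma\text{ or }V_\ell(y)>0\}$. It opens the directions $s_\ell$ with $\ell\in U$.

To justify the last case, let $\ell\notin U$. Then $\omega(b_\ell)=\omega'(b_\ell)=0$. Every $\Psi_{\ell'}$ is constant in $b_\ell$ on $(-\infty,2\rho]$. Also, $V_\ell$ vanishes at $y$, and so does its gradient, because $V_\ell\ge0$. Consequently, replacing $s_\ell$ by zero for all $\ell\notin U$ changes neither $f_2(y)$ nor $\nabla f_2(y)$.

Put $N_0=nm/144$ and $\zeta=\min\{\gamma,\ r^2/(8m)\}$. The *correlation* of a point with a secret is the inner product of that secret with the corresponding block of the point.

**Lemma 6.** *For a suitable $d$ polynomial in $1/\gamma$, and for any algorithm, the following event $\mathcal E$ has probability at least $0.9$. Every level-2 query in $\mathcal Y_1$, and any output, produced after fewer than $N_0$ calls has correlation of magnitude at most $\zeta$ with every secret not opened earlier.*

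*Proof.* Fix the internal randomness of the algorithm. There are at most $M=nm+2^n+1$ labels. Fix any sequence of fewer than $N_0$ labels. Simulate the algorithm by answering its calls with the fixed functions described above, and discard the simulation if it becomes undefined.

The next query or output in this simulation depends only on the secrets opened by the fixed sequence. It is therefore independent of every other secret. If its norm is at most $3$, Hoeffding's inequality shows that its correlation with a given unopened secret exceeds $\zeta$ in magnitude with probability at most $2e^{-d\zeta^2/18}$.

Take a union bound over at most $M^{N_0+1}$ sequences and $n(m+1)$ secrets. The total probability is at most $0.1$ for some $d$ polynomial in $1/\gamma$. Finally, the actual run coincides with the simulation for its own sequence of labels. ∎

**Lemma 7.** *On $\mathcal E$, suppose that a query made after fewer than $N_0$ calls visits station $\ell$. Then at least $m/144$ of the keys $s_{\ell,1},\dots,s_{\ell,m}$ were opened earlier.*

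*Proof.* Let $y=(x,\nu,w,\kappa)$ be the query. Since $y\in\mathcal Y_1$, there is a finitely supported random pair $(X,J)\in\mathcal X\times[m]$ such that $\bar y=\mathbf E f_1(X;J)$ satisfies $\|y-\bar y\|\le\delta$. Here $\mathbf E$ and $\mathbf P$ refer only to this mixture. Let $A$ be the $a$-part of $X$.

A visit implies $\|a-o_\ell\|<r$ and $\|\theta(y)\|<\gamma$. In particular, $\|\mathbf EA-o_\ell\|\le r+\delta\le5r/4$. We first show that
$$
\mathbf E\|A-o_\ell\|\le2r.\tag{11}
$$

In the ball case, $\|\mathbf EX\|\le\sqrt2$, so
$$
\mathbf E\|X-\mathbf EX\|^2=\mathbf E\|X\|^2-\|\mathbf EX\|^2\le\nu-\|x\|^2+4\delta\le2\gamma\le2r^2 .
$$
Thus $\mathbf E\|A-o_\ell\|^2\le(25/16+2)r^2\le4r^2$, which gives (11).

In the simplex case, every $a'\in\mathcal A$ satisfies $\|a'-o_\ell\|\le\sqrt2\,\langle\mathbf e_\ell,o_\ell-a'\rangle$. Averaging gives $\mathbf E\|A-o_\ell\|\le\sqrt2\cdot5r/4\le2r$.

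Now let $\pi_j=\mathbf E[\chi_\ell(A)\mathbf 1\{J=j\}]$. By (11) and Markov's inequality, $\sum_j\pi_j\ge1/2$. Block $(\ell,j)$ of $\bar y$ equals $r^2\pi_js_{\ell,j}$.

Let $S$ be the set of $j$ for which $s_{\ell,j}$ was opened earlier. Summing the correlations with the other keys gives
$$
r^2\sum_{j\notin S}\pi_j\le m\zeta+\sqrt m\,\delta\le r^2/4 .
$$
Hence $\mathbf P(J\in S)\ge\sum_{j\in S}\pi_j\ge1/4$.

On the other hand, the distribution of $J$ is within Euclidean distance $\gamma+\delta\le2/\sqrt m$ of $\mathbf 1/m$. Therefore
$$
\frac14\le\mathbf P(J\in S)\le\frac{|S|}m+2\sqrt{\frac{|S|}m}\le3\sqrt{\frac{|S|}m},
$$
so $|S|\ge m/144$. ∎

**Lemma 8.** *For any algorithm, with probability at least $0.9$, either it makes at least $N_0\ge m/(28800\,r\gamma)$ calls, or its output has $|b_n|\le\gamma$.*

*Proof.* Work on $\mathcal E$. Suppose that the algorithm makes fewer than $N_0$ calls and that its output has $|b_n|>\gamma$. Then $s_n$ has been opened.

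Since $\zeta\le\gamma$, a direction $s_\ell$ can first be opened only by a visit to station $\ell$. Such a visit has $b_{\ell'}>3\rho>\zeta$ for all $\ell'<\ell$, so all earlier directions were already open. It follows that all $n$ stations were visited.

By Lemma 7, at least $nm/144=N_0$ distinct keys were opened. Each call opens at most one key, which is a contradiction. ∎

**Completing the proof.** Use the ball case with
$$
\gamma=C_2\epsilon,\qquad m=\lfloor\gamma^{-2}\rfloor,\qquad r=\max\big\{\sqrt\gamma,\sqrt{8\delta/\gamma}\big\}.
$$
Choose $C_2\ge3200$ so large that the bound $c\gamma$ in Lemma 5 is at least $2\epsilon$. Then (9) holds for all $\delta\le\epsilon$ when $\epsilon$ is small.

By Markov's inequality, the algorithm has $\mathcal F(\hat x)\ge2\epsilon$ with probability at most $1/2$. By Lemmas 5 and 8, it therefore makes at least $N_0$ calls with probability at least $0.4$. For some fixed choice of the secrets, its expected cost is at least
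$$
0.4N_0=\Omega(\epsilon^{-3}/r)=\Omega\big(\min\{\epsilon^{-7/2},\ \epsilon^{-5/2}\delta^{-1/2}\}\big).\qquad∎
$$

## Appendix D. Proof of Theorem 4

**Lower bound.** Use the simplex case. We claim that every $x\in\mathcal X$ with $|b_n|\le\gamma$ satisfies
$$
\mathcal G(x)\ge c\gamma^2.\tag{12}
$$
Let $x^+=\Pi_{\mathcal X}(x-\nabla F(x)/\beta)$. If $\|x-x^+\|\ge\gamma$, the claim is immediate. Otherwise, Lemma 5 applies at $x^+$ and supplies a point $x'$. Optimality of the projection gives
$$
\langle\nabla F(x),x^+-x'\rangle\le\beta\|x-x^+\|\,\|x^+-x'\|.
$$
By smoothness, $c\gamma\le(\beta+C)\|x-x^+\|$. This proves (12).

Take $r=\gamma=C_3\sqrt\epsilon$ and $m=\lfloor\gamma^{-2}\rfloor$, with $C_3\ge2$ so large that the right side of (12) is at least $2\epsilon$. For small $\epsilon$, condition (9) holds for every $\delta\le\epsilon^{3/2}$. Lemma 8 and Markov's inequality give expected cost $\Omega(m/\gamma^2)=\Omega(\epsilon^{-2})$.

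**Upper bound.** We include the usual argument (Xiao et al., 2022; Jiang et al., 2026a) for completeness. Run $T$ iterations. Let $u_t^i$ be the average of $T$ fresh values $f_i(u_t^{i-1};\xi)$, and let $v_t$ be the average of $T$ fresh values $g(u_t;\xi)$. All queries lie in the domains, and $e_t=v_t-\nabla F(x_t)$ satisfies $\mathbb E\|e_t\|^2\le C/T$.

Let $z_t$ result from $T$ Frank-Wolfe steps over $\mathcal X$ on
$$
Q_t(z)=\langle v_t,z-x_t\rangle+\tfrac\beta2\|z-x_t\|^2,
$$
and let $z_t^\star$ be the exact minimizer. Strong convexity and the bound of Jaggi (2013) give
$$
Q_t(z_t)\le-\tfrac\beta2\|z_t^\star-x_t\|^2+2\beta D^2/T .
$$
Set $x_{t+1}=x_t+\eta(z_t-x_t)$ with $\eta=\min\{1,\beta/(2L_F)\}$, where $L_F\le C$ is a smoothness constant of $F$. Smoothness and Young's inequality give
$$
F(x_{t+1})\le F(x_t)+\eta\big(Q_t(z_t)+\|e_t\|^2/\beta\big).
$$
Projections are non-expansive, so $\mathcal G(x_t)\le2\beta^2\|z_t^\star-x_t\|^2+2\|e_t\|^2$. Summing over $t$ yields $\mathbb E\mathcal G(x_\tau)\le C/T$. With $T=\Theta(1/\epsilon)$, both oracle counts are $O(T^2)$. ∎

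## Appendix E. Proof of Theorem 5

**Part (i).** Assumption 3 implies Assumption 2. Since $\sum_{k\in\mathcal K}(k/q)^{1/4}\le6$, the weights satisfy
$$
W_k\ge k\eta,\qquad
\sum_{k\in\mathcal K}W_k\le\frac16,\qquad
\sum_{k\in\mathcal K}\frac{W_k}{m_k}\le\min\Big\{\frac1m,\,6\eta\Big\},\qquad
\sum_{k\in\mathcal K}\frac{(k\eta)^2}{W_k}\le6\eta.\tag{13}
$$
By the third bound, $f_{i,0}$ is a convex combination of components. Hence every $F_{i,k}$, including $F_{i,0}$, maps $\mathcal X$ into $\mathcal Y_i$.

Define $\Delta_{i,0}$ by the expression in (5). The triangle inequality gives $W_0\Delta_{i,0}\le\sum_{k\in\mathcal K}W_k\Delta_{i,k}$. Together with Cauchy–Schwarz, (5) and (13), this yields
$$
\sum_{k\in\mathcal K\cup\{0\}}W_k\Delta_{i,k}^2\le C\eta.\tag{14}
$$
By (6) and (8), $w_t=\bar x+(\lambda/W_k)(\bar z-\bar x)$. Thus $w_t\in\mathcal X$ and $\|w_t-\bar x\|\le k\eta D/W_k$.

Fix $t$ and unroll (6) back to $t_0$. Each scale $k$ occurs at most once, with a coefficient in $[0,W_k]$ that is the same in both equations. So there is a finitely supported pair $(\mathsf k,\mathsf w)$ with
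$$
\mathbf P(\mathsf k=k)=W_k,\qquad x_t=\mathbf E\,\mathsf w,\qquad u_t^i=\mathbf E\,F_{i,\mathsf k}(\mathsf w).
$$
Given $\mathsf k=k$, the point $\mathsf w$ is either $\bar x$ or the look-ahead point of scale $k$ met in the unrolling. This shows that $u_t^i\in\mathcal Y_i$. By (13), it also gives $\mathbf E\|\mathsf w-\bar x\|^2\le6D^2\eta$.

Put $Z^i=F_{i,\mathsf k}(\mathsf w)-\bar y^i$ and $Z^0=\mathsf w-\bar x$. Then $\|Z^i\|\le L\|Z^{i-1}\|+\Delta_{i,\mathsf k}$, so (14) gives $\mathbf E\|Z^i\|^2\le C\eta$. Expanding $f_{i,\mathsf k}$ at $\bar y^{i-1}$ gives
$$
\big\|Z^i-(f_{i,\mathsf k}-f_i)(\bar y^{i-1})-\nabla f_i(\bar y^{i-1})^\top Z^{i-1}\big\|\le\Delta_{i,\mathsf k}\|Z^{i-1}\|+\tfrac L2\|Z^{i-1}\|^2 .
$$
By construction, $\mathbf Ef_{i,\mathsf k}=f_i$, so the first-order sampling error averages to exactly zero. Therefore
$$
\|\mathbf EZ^i-\nabla f_i(\bar y^{i-1})^\top\mathbf EZ^{i-1}\|\le C\eta .
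$$
Induction on $i$ and the chain rule give
$$
\|u_t^i-F_i(\bar x)-\nabla F_i(\bar x)^\top(x_t-\bar x)\|\le C\eta .
$$
Since $\|x_t-\bar x\|^2\le\mathbf E\|\mathsf w-\bar x\|^2\le C\eta$, smoothness gives $\|u_t^i-F_i(x_t)\|\le C\eta$. All levels are tracked, and Lemma 2 yields $\mathbb E\mathcal F(x_\tau)\le C\eta$.

In each epoch, the trackers use $O\big(m+\sum_{k\in\mathcal K}(q/k)m_k\big)=O(m)$ SFO calls. The gradient estimator uses $O(m+T\sqrt m)$ calls in total. Since $q=\Theta(\min\{\sqrt m,\eta^{-1/2}\})$ and $T=\eta^{-2}\ge q$, the total is $O(\sqrt m\,\eta^{-2}+m\eta^{-3/2})$.

**Part (ii).** Use the ball case of Appendix C with the given $m$, $\gamma=C_2\epsilon$, $r=\sqrt\gamma$ and $\delta=0$. At each deterministic level, take $m$ identical components. Condition (9) holds when $m\le c\epsilon^{-2}$. As in Appendix C, Lemmas 5 and 8 give expected cost $\Omega(m/(r\gamma))=\Omega(m\epsilon^{-3/2})$.

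**Part (iii).** Use the simplex case with the given $m$, $r=\gamma=C_3\sqrt\epsilon$ and $\delta=0$. Lemma 8 and (12) give expected cost $\Omega(m/\epsilon)$ when $m\le c/\epsilon$. For the upper bound, run the method of Appendix D with exact gradients. Each of its $O(1/\epsilon)$ iterations then takes $Km$ SFO calls. ∎
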